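# The Order of the Optimal Quadratic Cost of Vector LTI Systems over Lossy Channels with a Fixed Power Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector LTI plant is controlled over a Gaussian channel with i.i.d. packet drops and output feedback, and the input power is limited conditionally on every drop history. We determine the optimal quadratic cost over all causal encoders and controllers, in every dimension, up to constant factors. Group the modes by modulus. Let $N_m$ count the modes in the $m$ fastest groups, and let $\eta_m>0$ be their margin in the known necessary condition for stabilization. The optimal cost is of order $\max_m\prod_{j\le m}\eta_j^{-N_j/N_m}$, uniformly over compact sets of distinct moduli and channel parameters. This holds for the total cost without disturbances and for the average cost with nondegenerate Gaussian disturbances. For $N$ modes of distinct moduli with common margin $\eta$, the order is $\eta^{-(N+1)/2}$, whereas greedily equalizing the modal errors costs $\eta^{-N}$. For the same plants without disturbances, the second moment of the state can be made $O(t^{(N-1)/2}(1-\eta)^t)$, but not of smaller order.

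## I. Introduction

When several unstable modes share one wireless link, every transmission spent on one mode is withheld from the others. The way the link is shared decides whether the loop is stable, and also how large the state becomes.

The first question has received most of the attention. Stabilizability conditions are known for rate limited channels [2] and for power constrained Gaussian channels [3], [4]. When the channel quality is random, each group of modes gives its own necessary condition, as shown in [5] for digital links and in [6] for fading Gaussian links. Sahai and Mitter [7] showed that different modes may need different priorities. For the power constrained lossy channel, Xu, Mo and Xie [1] proved that the necessary conditions are sufficient in dimension two. Their scheduler tracks the allocation that equalizes the modal errors, and they note that causality obstructs their method in higher dimensions. Other fading models are treated in [8], [9].

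Less is known about the cost. The converse of Kostina and Hassibi [10] covers vector plants, but it depends on the channel only through the Shannon capacity and stays finite at the boundary of the region found in [1]. Khina et al. [11] account for acknowledged packet drops, but for scalar dynamics.

This paper shows how far the performance of any scheme can be improved in the setting of [1], with the power limit imposed for every drop history. We characterize the achievable vectors of modal errors up to constant factors, which are uniform when the distinct moduli and the channel parameters stay in a compact set. Near a corner of the stabilizability region, the necessary conditions interact. Each condition alone forces a cost of order $1/\eta$ at margin $\eta$, but $N$ real modes at the corner where all $N$ conditions meet force $\eta^{-(N+1)/2}$. A scheduler that gradually unbalances the errors attains this order, and greedy equalization does not. The same interaction puts a polynomial factor in the best decay rate.

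Three ingredients are borrowed. These are the entropy power argument [2], [4], [6], the linear feedback code of Schalkwijk and Kailath [12], and largest-weighted-first service, which is known to optimize large deviation exponents in queues [13]. The main new steps are an inequality that couples consecutive necessary conditions and a choice of varying weights that meets it.

Section II sets up the problem. Section III proves the lower bound. Section IV gives the matching scheduler, its consequences and an example, and Section V concludes.

## II. Problem Formulations and Preliminaries

Consider the single-input system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^N, \tag{1}$$
where $(A,B)$ is stabilizable and $x_0\sim\mathcal N(0,\Sigma_0)$ with $\Sigma_0>0$. As in [1], no eigenvalue of $A$ lies inside the unit circle. Grouping the eigenvalues by modulus, we write
$$A=\mathrm{diag}(\ell_1U_1,\dots,\ell_dU_d),\qquad \ell_1>\dots>\ell_d\ge1,$$
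where $U_j\in\mathbb R^{\mu_j\times\mu_j}$ has its spectrum on the unit circle. Complex eigenvalues and Jordan blocks are allowed. Put $N_m=\mu_1+\dots+\mu_m$ and $N_0=0$. Two cases are treated together.

- **Case I** (the model of [1]). Here $w_t=0$, and a sequence is measured by $\mathcal L(f)=\sum_{t\ge0}f_t$.
- **Case II.** The $w_t$ are i.i.d. $\mathcal N(0,W)$ with $W>0$, and $\mathcal L(f)=\limsup_T\frac1T\sum_{t<T}f_t$.

The channel is
$$r_t=\gamma_ts_t+n_t, \tag{2}$$
where $\gamma_t\in\{0,1\}$, $\Pr(\gamma_t=0)=\epsilon\in(0,1)$ and $n_t\sim\mathcal N(0,\sigma_n^2)$. The initial state and all $\gamma_t,n_t,w_t$ are independent. Let $\mathcal G_t=\sigma(\gamma_s:s<t)$ and $\mathcal Y_t=\sigma(r_s,\gamma_s:s<t)$. The input $s_t$ is any measurable function of $x_0,\dots,x_t$ and of the past outputs and drops. The control $u_t$ is any $\mathcal Y_{t+1}$-measurable variable. The power constraint is
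$$\mathbb E\{s_t^2\mid\mathcal G_t\}\le P. \tag{3}$$

**Remark 1.** In [1] the constraint is written $\mathbb E\{s_t^2\}\le P$. However, the converse quoted there bounds the information sent after each channel history by the capacity at power $P$ [6, Sec. III-A], and the error recursion in [1] uses power $P$ after each drop history. Constraint (3) makes this reading explicit. Saving power for rare drop histories is a different problem (see [14]), and our lower bounds are not claimed for it.

Let $z_0=x_0$ and $z_{t+1}=Az_t+w_t$. Since $x_t-z_t$ is $\mathcal Y_t$-measurable, we may regard the encoder as observing $z_t$. Let $e_t=z_t-\mathbb E\{z_t\mid\mathcal Y_t\}$, with blocks $e_{j,t}\in\mathbb R^{\mu_j}$. The modal errors and the control cost are
$$D_j=\mathcal L\big(\mathbb E|e_{j,t}|^2\big),\qquad J=\mathcal L\big(\mathbb E\{|x_t|^2+u_t^2\}\big).$$
The infimum of $J$ over all encoders and controllers is denoted by $J^*$.

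With $\delta=\sigma_n^2/(\sigma_n^2+P)$, define
$$\rho_m=(\ell_1^{\mu_1}\cdots\ell_m^{\mu_m})^{2/N_m}\big(\epsilon+(1-\epsilon)\delta^{1/N_m}\big),\qquad \eta_m=1-\rho_m .$$
The following known result explains the role of the margins $\eta_m$. It is not used in the proofs.

**Lemma 1** ([6], [1]). *In Case I, mean square stabilization requires $\eta_m>0$ for all $m$. For two real modes with $\ell_1>\ell_2>1$, this condition is also sufficient.*

**Constants.** Fix $U_1,\dots,U_d,B,\Sigma_0,W$, and let $(\ell_1,\dots,\ell_d,\epsilon,\delta)$ range over a compact subset of $\{\ell_1>\dots>\ell_d\ge1\}\times(0,1)^2$. A *constant* is a positive number that depends only on the fixed matrices and on this set. In particular, it does not depend on the margins. The letters $c,C$ denote constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

Every controller satisfies $\mathbb E|x_t|^2\ge\mathbb E|e_t|^2$. In the other direction, the Hautus test shows that $(A,B)$ is controllable for all the parameters above, because the blocks have disjoint spectra. The gain $K$ with $(A+BK)^N=0$ is continuous in the parameters by Ackermann's formula. The control $u_t=K(x_t-e_t)$ is $\mathcal Y_t$-measurable and gives $x_{t+1}=(A+BK)x_t-BKe_t+w_t$. Since $e_0=x_0$,
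$$\mathbb E\{|x_t|^2+u_t^2\}\le C\sum_{s=\max(0,t-N)}^{t}\mathbb E|e_s|^2+C\,\mathbb E|w_0|^2. \tag{4}$$
It is therefore enough to study the estimation errors.

Put $a_j=2\ln\ell_j$, $R=\ln(1/\delta)$ and $\psi(\theta)=\ln(\epsilon+(1-\epsilon)\delta^\theta)$. Then $\psi(0)=0$, and
$$-C\le\psi'\le-c,\qquad \psi''\ge c\qquad\text{on }[0,1]. \tag{5}$$
Let $\mathcal V$ be the set of nonzero integer vectors $v$ with $0\le v_j\le\mu_j$, and let $|v|=\sum_jv_j$. The vectors $v^m=(\mu_1,\dots,\mu_m,0,\dots,0)$ are called *leading*. For numbers $f_1,\dots,f_d$ we write $\bar f_v=\sum_jv_jf_j/|v|$ and $\bar f_m=\bar f_{v^m}$. Thus $\ln\rho_m=\bar a_m+\psi(1/N_m)$.

The next lemma, proved in the Appendix, shows that only leading groups of modes can be critical.

**Lemma 2.** *There is a constant $\zeta$ such that, if $\rho_m\le1$ for all $m$, then $\bar a_v+\psi(1/|v|)\le-3\zeta$ for every non-leading $v\in\mathcal V$.*

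## III. Lower Bound for $N$-dimensional Systems

### A. From Encoders to Allocations

We first show that an arbitrary encoder does no better than a causal fractional allocation of the channel.

**Lemma 3.** *For every encoder satisfying (3), there are $\mathcal G_t$-measurable $\alpha_j(t)\ge0$ with $\sum_j\alpha_j(t)\le1$ such that the processes*
$$q_j(0)=0,\qquad q_j(t+1)=q_j(t)+a_j-\gamma_tR\,\alpha_j(t)/\mu_j$$
*satisfy $\mathbb Ee^{q_j(t)}\le C\,\mathbb E|e_{j,t}|^2$. In Case II, they also satisfy $q_j(t)\ge0$.*

*Proof.* Write $z_{<j,t}$ for the first $j-1$ blocks of $z_t$, and $r^{t-1}=(r_0,\dots,r_{t-1})$. Under the conditional law given a value of $(\gamma_0,\dots,\gamma_{t-1})$, define the differential entropies and mutual informations
$$H_j(t)=h(z_{j,t}\mid z_{<j,t},r^{t-1}),\qquad \iota_j(t)=I(z_{j,t};s_t+n_t\mid z_{<j,t},r^{t-1}).$$
They are $\mathcal G_t$-measurable. The chain rule and (3) give
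$$\sum_j\iota_j(t)=I(z_t;s_t+n_t\mid r^{t-1})\le h(s_t+n_t)-h(n_t)\le R/2.$$

The variable $\gamma_t$ is independent of the variables in these definitions. Hence observing $r_t$ lowers $H_j(t)$ by $\gamma_t\iota_j(t)$. Conditioning on $w_t$ cannot increase entropy, and $A$ is block diagonal and invertible. Therefore
$$H_j(t+1)\ge H_j(t)-\gamma_t\iota_j(t)+\mu_ja_j/2 .$$
In Case II, conditioning on $z_t$ instead gives $H_j(t+1)\ge h(w_{j,0}\mid w_{<j,0})$.

In Case I, take $\alpha_j=2\iota_j/R$ and $H_j^\circ=H_j(0)$. In Case II, take
$$\alpha_j=\min\{2\iota_j,\ \mu_j(q_j+a_j)\}/R,\qquad H_j^\circ=\min\{H_j(0),\ h(w_{j,0}\mid w_{<j,0})\},$$
so that $q_j(t+1)=\max\{0,\ q_j(t)+a_j-2\gamma_t\iota_j(t)/\mu_j\}$. In both cases, induction gives $q_j(t)\le2(H_j(t)-H_j^\circ)/\mu_j$.

Finally, $H_j(t)\le h(e_{j,t})$, so the maximum entropy bound gives $e^{2H_j(t)/\mu_j}\le C\,\mathbb E\{|e_{j,t}|^2\mid\mathcal G_t\}$. Taking expectations completes the proof. ∎

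### B. Performance Results

**Theorem 1.** *Suppose $\eta_m>0$ for all $m$. In Cases I and II, every encoder satisfying (3) has*
$$D_m\ge c,\qquad \prod_{j\le m}D_j^{\mu_j}\ge c\prod_{j\le m}\eta_j^{-N_j},\qquad m=1,\dots,d. \tag{6}$$

*Proof.* The bound $D_m\ge c$ follows from Lemma 3, using $q_m(0)=0$ in Case I and $q_m\ge0$ in Case II.

Fix a horizon $T\ge1$ and write $\langle X\rangle=\sum_{t<T}\mathbb EX(t)$. Let $y_m=1-\sum_{j\le m}\alpha_j\in[0,1]$ be the fraction of the channel withheld from the first $m$ blocks. Put
$$V_m=\langle e^{\bar q_m}\rangle,\qquad F_m=1+\langle y_me^{\bar q_m}\rangle,\qquad Q_m=\langle e^{q_m}\rangle .$$
All three are finite and at least $1$.

*Step 1: the cost of withholding the channel.* By (5) and $\rho_m\ge\epsilon$,
$$\mathbb E\{e^{\bar q_m(t+1)}\mid\mathcal G_t\}=e^{\bar q_m(t)}e^{\bar a_m+\psi((1-y_m(t))/N_m)}\ge e^{\bar q_m(t)}\big(\rho_m+cy_m(t)\big).$$
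Summing over $t<T$ gives
$$cF_m\le\eta_mV_m+\mathbb Ee^{\bar q_m(T)}. \tag{7}$$

*Step 2: the need to withhold it.* We claim that
$$V_m^{N_m}\le C\,F_{m-1}^{N_{m-1}}Q_m^{\mu_m}, \tag{8}$$
where $F_0=1$. For $m=1$ this holds because $V_1=Q_1$. For $m\ge2$, put
$$\theta=N_{m-1}/N_m,\qquad \beta=(1+\theta)/2,\qquad X=e^{\beta\bar q_{m-1}+(1-\beta)q_m}.$$
The function
$$f(x)=x\bar a_{m-1}+(1-x)a_m+\psi(x/N_{m-1})$$
satisfies $f(1)=\ln\rho_{m-1}\le0$, $f(\theta)=\ln\rho_m\le0$ and $f''\ge c$ on $[0,1]$. Hence $f(\beta)\le-c$. Since $q_m(t+1)\le q_m(t)+a_m$,
$$\mathbb E\{X(t+1)\mid\mathcal G_t\}\le X(t)e^{f(\beta)+Cy_{m-1}(t)}\le X(t)\big(1-c+Cy_{m-1}(t)\big).$$
Sum over $t<T$ and apply Hölder's inequality, using $y_{m-1}\le y_{m-1}^\beta$. This gives
$$\langle X\rangle\le C\big(1+\langle y_{m-1}X\rangle\big)\le C\,F_{m-1}^\beta Q_m^{1-\beta}.$$
Now $e^{\bar q_m}=X^{\theta/\beta}(e^{q_m})^{1-\theta/\beta}$. A second use of Hölder's inequality gives $V_m\le CF_{m-1}^\theta Q_m^{1-\theta}$, which is (8).

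*Step 3: in Case II, $F_m\ge cT$.* Let $X=e^{\bar q_m/2}$, so that $1\le X\le e^{\bar q_m}$. By (5),
$$\tfrac12\bar a_m+\psi\big(1/(2N_m)\big)\le\tfrac12\ln\rho_m-c\le-c .$$
Hence $\mathbb E\{X(t+1)\mid\mathcal G_t\}\le X(t)(1-c+Cy_m(t))$. Summing gives $T\le\langle X\rangle\le C(1+\langle y_mX\rangle)\le CF_m$.

*Step 4: conclusion.* Fix $m$. We may assume that $D_1,\dots,D_m$ are finite. By Lemma 3, $\sum_{j\le m}\mathbb Ee^{q_j(T)}$ tends to zero in Case I, and it is bounded along a sequence $T\to\infty$ in Case II. In either case $\mathbb Ee^{\bar q_j(T)}=o(F_j)$ along a sequence, for all $j\le m$. For large $T$ in this sequence, (7) gives $F_j\le C\eta_jV_j$. Combining this with (8) for $j=m,m-1,\dots,1$ yields
$$F_m^{N_m}\le C\prod_{j\le m}\eta_j^{N_j}Q_j^{\mu_j}.$$
In Case I, $F_m\ge1$ and $Q_j\le CD_j$. In Case II, $F_m\ge cT$ and $Q_j\le CT(D_j+o(1))$, and the powers of $T$ cancel. This proves (6). ∎

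**Remark 2.** Dropping the term $y_m$ in Step 1 recovers the usual converse behind Lemma 1. Inequality (8) is the additional step. It shows that keeping block $m$ small forces the encoder to neglect the faster blocks at times when their errors are already large.

## IV. Order-Optimal Scheduler for $N$-dimensional Systems

Throughout this section $\rho_m\le1$ for all $m$. Since $U_j$ has spectral radius one, we can choose a basis in each block for which $\|U_j\|^2\le e^\zeta$. This changes all costs by constant factors only.

### A. Encoder and Decoder Design

Both ends maintain a linear estimate $\hat z_t$ of $z_t$, with $\hat z_0=0$. Let $\Sigma_j(t)$ be the second moment matrix of $z_{j,t}-\hat z_{j,t}$ given $\mathcal G_t$. Suppose block $i$ is scheduled at time $t$ by a $\mathcal G_t$-measurable rule. Let $\varphi$ be a unit eigenvector of $\Sigma_i(t)$ for its largest eigenvalue. The encoder and the decoder are
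$$s_t=\sqrt{\frac{P}{\|\Sigma_i(t)\|}}\;\varphi'(z_{i,t}-\hat z_{i,t}),\qquad
\hat z_{i,t+1}=\ell_iU_i\Big(\hat z_{i,t}+\gamma_t\frac{\sqrt{P\|\Sigma_i(t)\|}}{P+\sigma_n^2}\,r_t\varphi\Big),$$
with $\hat z_{j,t+1}=\ell_jU_j\hat z_{j,t}$ for $j\ne i$.

Constraint (3) holds with equality. Expanding the second moments gives
$$\Sigma_j(t+1)=\ell_j^2U_j\Sigma_j^+(t)U_j'+\mathbb E\{w_{j,t}w_{j,t}'\}. \tag{9}$$
Here $\Sigma_j^+=\Sigma_j$ for $j\neq i$, and $\Sigma_i^+=\Sigma_i-\gamma_t(1-\delta)\|\Sigma_i\|\varphi\varphi'$. Thus a successful transmission multiplies one largest eigenvalue of $\Sigma_i$ by $\delta$. Since the conditional mean is the best estimate, $\mathbb E|e_{j,t}|^2\le\mu_j\mathbb E\|\Sigma_j(t)\|$.

### B. Scheduler Design

The weights of the scheduler depend on a clock $\tau_t$. In Case I, $\tau_t=t$. In Case II, put
$$\pi_m=\frac{(1-\epsilon)\delta^{1/N_m}}{\epsilon+(1-\epsilon)\delta^{1/N_m}},\qquad \bar\pi=\frac{\pi_d+1-\epsilon}{2},$$
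and let $\tau_0=0$ and $\tau_{t+1}=\max\{0,\tau_t+\bar\pi-\gamma_t\}$. This is Page's cumulative sum statistic [15], and it grows during periods with unusually many drops. In both cases $\tau_t$ is $\mathcal G_t$-measurable and $|\tau_{t+1}-\tau_t|\le1$.

For $0<\xi\le1$, a *$\xi$-profile* is a family of functions $p_m,b_m$ on $[0,\infty)$, $1\le m\le d$, that vanish at $0$, are nondecreasing and are $\xi$-Lipschitz. With $p_0=0$ and $M_0=0$, define
$$M_m=\sum_{j\le m}\frac{b_j}{N_j},\qquad L_j=\frac{p_j-p_{j-1}+b_j}{\mu_j}+M_{j-1}.$$
Exchanging the order of summation gives $\sum_{j\le m}\mu_jL_j=p_m+N_mM_m$, that is,
$$\bar L_m-M_m=p_m/N_m. \tag{10}$$

> **Algorithm 1: Weighted Scheduler**
>
> - At time $t$, schedule a block $j$ that maximizes $e^{-L_j(\tau_t)}\|\Sigma_j(t)\|$.
> - Transmit and decode as in Section IV-A.
> - Update the matrices by (9), update the clock, and repeat.

Ties, including the choice of $\varphi$, are broken by a fixed rule. The schedule depends only on past drops, so both ends know it.

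### C. Performance Results

For $v\in\mathcal V$, select the $v_j$ largest eigenvalues of each $\Sigma_j(t)$, and let $Z_v(t)$ be the geometric mean of these $|v|$ numbers. Put $Y_v(t)=Z_v(t)e^{-\bar L_v(\tau_t)}$. Let $\mathbf 1_j$ be the $j$-th unit vector, and write $v'\succ v$ if $v'=v+\mathbf 1_j\in\mathcal V$ for some $j$. Define
$$G_v(t)=\begin{cases}e^{\bar a_v}\delta^{\gamma_t/|v|},&v\text{ leading},\\ e^{\bar a_v+\zeta}\delta^{\gamma_t/|v|},&\text{otherwise}.\end{cases}$$
Then $\mathbb EG_{v^m}=\rho_m$, and Lemma 2 gives $\mathbb EG_v\le e^{-2\zeta}$ for non-leading $v$. Finally, let $\Xi_t=0$ in Case I, and let
$$\Xi_t=\max\{1,\|\Sigma_1(t)\|,\dots,\|\Sigma_d(t)\|\}^{1-1/N}$$
in Case II.

**Lemma 4.** *Under Algorithm 1, for every $v\in\mathcal V$,*
$$Z_v(t+1)\le G_v(t)Z_v(t)+Ce^{\bar L_v(\tau_t)}\sum_{v'\succ v}Y_{v'}(t)+C\,\Xi_t. \tag{11}$$

*Proof.* Let block $i$ be scheduled, and define $Z_v^+$ from the matrices $\Sigma_j^+$. Eigenvalues $\lambda_k(\cdot)$ are listed in decreasing order.

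Suppose first that $v_i=\mu_i$, or that $v_i<\mu_i$ and $\lambda_{v_i+1}(\Sigma_i)\le\delta\lambda_1(\Sigma_i)$. Then $v_i\ge1$, and the reduced eigenvalue remains among the $v_i$ largest. Hence $Z_v^+=\delta^{\gamma_t/|v|}Z_v$.

Otherwise $v'=v+\mathbf 1_i\in\mathcal V$ and $\lambda_{v_i+1}(\Sigma_i)>\delta\lambda_1(\Sigma_i)$. The number $Y_v$ is a geometric mean of weighted eigenvalues $e^{-L_j}\lambda_k(\Sigma_j)$. By the scheduling rule, none of these exceeds $e^{-L_i}\lambda_1(\Sigma_i)$. The additional weighted eigenvalue in $Y_{v'}$ is therefore at least $\delta Y_v$. Thus $Y_{v'}\ge\delta Y_v$, and
$$Z_v^+\le Z_v\le\delta^{-1}e^{\bar L_v}Y_{v'} .$$

The map $\Sigma\mapsto\ell_j^2U_j\Sigma U_j'$ multiplies each ordered eigenvalue by at most $e^{a_j+\zeta}$, and it multiplies the determinant by exactly $e^{\mu_ja_j}$. This gives the first two terms of (11).

In Case II, the disturbance adds at most $\|W\|$ to each eigenvalue. A product of $n=|v|$ eigenvalues then grows by at most $C\max\{1,\max_j\|\Sigma_j(t)\|\}^{n-1}$. Subadditivity of the $n$-th root gives the last term. ∎

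Let $m(v)$ be the largest $j$ with $v_j>0$. The normalized quantities to be bounded are
$$O_v(t)=Y_v(t)\,e^{M_{m(v)-1}(\tau_t)}.$$
In particular,
$$O_{\mathbf 1_j}(t)=\|\Sigma_j(t)\|\,e^{-(p_j-p_{j-1}+b_j)(\tau_t)/\mu_j}. \tag{12}$$
For $v=v^m$, put $\nu_v=\bar L_v-M_m$ and $\omega_v=e^{-b_m/N_m}$. For non-leading $v$, put $\nu_v=\bar L_v-M_{m(v)-1}$ and $\omega_v=1$. In both cases
$$O_v(t)=\omega_v(\tau_t)e^{-\nu_v(\tau_t)}Z_v(t).$$
The functions $\bar L_v$ and $\nu_v$ vanish at $0$ and are $C_0\xi$-Lipschitz, where $C_0=2d+3$. Set $\Theta_t=\Xi_te^{C_0\xi\tau_t}$. For $s\le t$, let $\Gamma_v(s,t)$ be the maximum, over drop histories, of
$$\mathbb E\Big\{\omega_v(\tau_t)\,e^{\nu_v(\tau_s)-\nu_v(\tau_t)}\prod_{k=s}^{t-1}G_v(k)\ \Big|\ \mathcal G_s\Big\}.$$

**Lemma 5.** *For every $\xi$-profile,*
$$\mathbb EO_v(t)\le C\,\Gamma_v(0,t)+C\sum_{s=1}^t\Gamma_v(s,t)\,\mathbb E\Big\{\Theta_{s-1}+\sum_{v'\succ v}O_{v'}(s-1)\Big\}. \tag{13}$$
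*If $C_0\xi\le\zeta$, then $\Gamma_v(s,t)\le e^{-\zeta(t-s)}$ for non-leading $v$. In Case I,*
$$\Gamma_{v^m}(s,t)=\rho_m^{t-s}\,e^{(p_m(s)-p_m(t)-b_m(t))/N_m}. \tag{14}$$

*Proof.* If $v'\succ v$, then $m(v')\ge m(v)$, with strict inequality when $v$ is leading. Since $M_m$ is nondecreasing in $m$, it follows that $e^{\bar L_v}Y_{v'}\le e^{\nu_v}O_{v'}$. Also $\Xi_t\le e^{\nu_v(\tau_t)}\Theta_t$ and $\nu_v(\tau_t)\le\nu_v(\tau_{t+1})+C_0$. Thus (11) implies
$$Z_v(t+1)\le G_v(t)Z_v(t)+Ce^{\nu_v(\tau_{t+1})}\Big(\Theta_t+\sum_{v'\succ v}O_{v'}(t)\Big).$$
Iterate this from $Z_v(0)\le C$, multiply by $\omega_v(\tau_t)e^{-\nu_v(\tau_t)}$, and condition the $s$-th term on $\mathcal G_s$. This gives (13).

The bound for non-leading $v$ follows from $\mathbb EG_v\le e^{-2\zeta}$ and $|\nu_v(\tau_s)-\nu_v(\tau_t)|\le\zeta(t-s)$. Identity (14) follows from (10). ∎

Now suppose all $\eta_m>0$, and let the targets $D_1^\circ,\dots,D_d^\circ$ satisfy
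$$D_m^\circ\ge1,\qquad \prod_{j\le m}(D_j^\circ)^{\mu_j}\ge\prod_{j\le m}\eta_j^{-N_j},\qquad m=1,\dots,d. \tag{15}$$
Put $b_m^\circ=-N_m\ln\eta_m$ and $p_m^\circ=\sum_{j\le m}(\mu_j\ln D_j^\circ-b_j^\circ)$. Both are nonnegative. We use the $\xi$-profile
$$b_m(\tau)=\min\Big\{b_m^\circ,\ \frac{\xi\tau}{d}\Big\},\qquad p_m(\tau)=\min\Big\{p_m^\circ,\ \frac{(d-m+1)\xi\tau}{d}\Big\}. \tag{16}$$
Case II requires two further estimates, which are proved in the Appendix.

**Lemma 6.** *In Case II there is a constant $\xi_0\le1$ such that the following hold for $\xi\le\xi_0$.*

*(a) For every $\xi$-profile, $\sup_t\mathbb E\Theta_t\le C$.*

*(b) For the profile (16),*
$$\Gamma_{v^m}(s,t)\le2\eta_m\rho_m^{t-s}+2e^{-c\xi(t-s)}. \tag{17}$$

**Theorem 2.** *Suppose $\eta_m>0$ for all $m$. There are constants $\xi$ and $C$ such that, in Cases I and II and for all targets satisfying (15), Algorithm 1 with the profile (16) satisfies (3) and achieves $D_j\le CD_j^\circ$ for all $j$.*

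*Proof.* Fix a constant $\xi$ small enough for Lemmas 5 and 6. The bound (17) also holds in Case I. This follows from (14), because $p_m$ is nondecreasing and $e^{-b_m(t)/N_m}\le\eta_m+e^{-\xi t/(dN)}$.

Since $\sum_{n\ge0}\eta_m\rho_m^n=1$, every $\Gamma_v(s,t)$ is bounded by a function of $t-s$ whose sum is at most $C$. Apply (13) by downward induction on $|v|$, starting from $v^d$, which has no successor. In Case I this gives $\sum_t\mathbb EO_v(t)\le C$ for all $v$. In Case II, with Lemma 6(a), it gives $\sup_t\mathbb EO_v(t)\le C$.

By (12), it remains to show that
$$p_j(\tau)-p_{j-1}(\tau)+b_j(\tau)\le\mu_j\ln D_j^\circ\qquad\text{for all }\tau\ge0 .$$
If $p_{j-1}(\tau)=p_{j-1}^\circ$, which includes $j=1$, the left side is at most $p_j^\circ-p_{j-1}^\circ+b_j^\circ=\mu_j\ln D_j^\circ$. Otherwise
$$p_{j-1}(\tau)=(d-j+2)\xi\tau/d\ge p_j(\tau)+b_j(\tau),$$
and the left side is at most $0\le\mu_j\ln D_j^\circ$. ∎

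Theorems 1 and 2 show that (15) describes the achievable modal errors up to constant factors. The optimal cost follows.

**Corollary 1.** *Suppose $\eta_m>0$ for all $m$. Under (3), in Cases I and II,*
$$J^*\asymp\max_{1\le m\le d}\ \prod_{j\le m}\eta_j^{-N_j/N_m}. \tag{18}$$

*Proof.* Since $J\ge D_j$ for each $j$, (6) gives the lower bound. For the upper bound, set every $D_j^\circ$ equal to the right side of (18), and use Theorem 2 and (4). ∎

In particular, the condition of Lemma 1 suffices for stabilization in every dimension.

Next consider the *equalizing rule*, which is Algorithm 1 with all $L_j=0$. For scalar blocks in Case I, $\Sigma_j(t)=\ell_j^{2t}\delta^{n_j^t}\Sigma_j(0)$, where $n_j^t$ counts the successful transmissions of mode $j$. The rule therefore pursues, one step at a time, the balance that motivates the scheduler in [1, Sec. IV].

**Corollary 2.** *Suppose $\eta_m>0$ for all $m$. In Cases I and II, the equalizing rule has $D_j\asymp\prod_{m\ge j}\eta_m^{-1}$. Its cost, optimized over the controller, is of order $\prod_{m=1}^d\eta_m^{-1}$.*

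*Proof.* Let $\mathsf z_v$ be $\sum_t\mathbb EZ_v(t)$ in Case I and $\sup_t\mathbb EZ_v(t)$ in Case II. Inequality (11) and Lemma 6(a), applied to the zero profile, give
$$\mathsf z_v\le\frac{C}{1-\mathbb EG_v}\Big(1+\sum_{v'\succ v}\mathsf z_{v'}\Big).$$
The prefactor is $C/\eta_m$ for $v=v^m$ and is bounded otherwise. An increasing chain from $\mathbf 1_j$ meets $v^m$ only if $m\ge j$, and meets it at most once. Hence $D_j\le C\prod_{m\ge j}\eta_m^{-1}$.

The product of these upper bounds, raised to the powers $\mu_j$, is $C\prod_m\eta_m^{-N_m}$. This matches (6) for $m=d$, so each of them is attained up to a constant. The statement about the cost follows from $J\ge D_1$ and (4). ∎

The last result concerns the decay of the state for a fixed plant and channel. Let $\rho=\max_m\rho_m$ and $\mathcal T=\{m:\rho_m=\rho\}$. Define
$$\kappa_m=\frac1{N_m}\sum_{j\in\mathcal T,\ j<m}N_j\quad(m\in\mathcal T),\qquad \kappa=\max_{m\in\mathcal T}\kappa_m .$$
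Let $k$ be the number of indices $m\in\mathcal T$ with $\kappa_m=\kappa$ and $m\ne\max\mathcal T$.

**Theorem 3.** *Consider Case I with $\rho<1$. Every scheme satisfying (3) has*
$$\limsup_{t\to\infty}\frac{\mathbb E|x_t|^2}{t^\kappa\rho^t}>0,$$
*and some scheme satisfying (3) has $\mathbb E|x_t|^2=O\big(t^\kappa(\ln t)^k\rho^t\big)$.*

*Proof.* In Case I an encoder is a function of $x_0$ and the past outputs and drops. It can therefore also be used for the matrix $A/\sqrt\vartheta$, where $\vartheta\in[\rho,1]$. This rescaling replaces $e_t$ by $\vartheta^{-t/2}e_t$ and $\rho_m$ by $\rho_m/\vartheta$. The rescaled parameters form a compact set. For $\vartheta>\rho$, Theorem 1 gives
$$\sum_t\vartheta^{-t}\,\mathbb E|e_t|^2\ge c\,(\vartheta-\rho)^{-\kappa-1}.$$
If $\mathbb E|e_t|^2$ were $o(t^\kappa\rho^t)$, the left side would be $o((\vartheta-\rho)^{-\kappa-1})$ as $\vartheta\downarrow\rho$. This proves the lower bound.

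For the upper bound, rescale with $\vartheta=\rho$. Then $\rho_m=1$ on $\mathcal T$, and $\rho_m<1$ elsewhere. Let $l(t)=\ln(1+t/t_0)$. Set $b_m=N_ml$ for $m\in\mathcal T$ and $b_m=0$ otherwise, and set
$$p_m=\Big((\kappa+1)N_m-\sum_{j\in\mathcal T,\ j\le m}N_j\Big)\,l .$$
The coefficient of $l$ is nonnegative by the definition of $\kappa$. For large $t_0$, these functions form a $\xi$-profile with $C_0\xi\le\zeta$. By Lemma 5,
$$\Gamma_{v^m}(s,t)=\frac{t_0}{t+t_0}\Big(\frac{s+t_0}{t+t_0}\Big)^{\kappa-\kappa_m}\qquad(m\in\mathcal T),$$
and all other kernels decay geometrically in $t-s$.

Apply (13) by downward induction on $|v|$, and write $m^*=\max\mathcal T$. If $m(v)>m^*$, only geometric kernels occur, so $\mathbb EO_v(t)$ decays geometrically. Hence $\mathbb EO_{v^{m^*}}(t)=O(1/t)$. At the remaining vectors, an input of order $(\ln t)^i/t$ produces an output of the same order if the kernel is geometric or has $\kappa_m<\kappa$. It produces at most one more factor $\ln t$ if $\kappa_m=\kappa$.

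A chain meets each leading vector at most once, so $\mathbb EO_{\mathbf 1_j}(t)=O((\ln t)^k/t)$. By (12), $O_{\mathbf 1_j}=\|\Sigma_j\|e^{-(\kappa+1)l}$, and hence $\mathbb E\|\Sigma_j(t)\|=O(t^\kappa(\ln t)^k)$. Undo the rescaling and apply (4). ∎

### D. An Example

Take $N$ real modes, so that $d=N$ and $N_m=m$. The function $g(x)=x\psi(1/x)$, with $g(0)=0$, is strictly convex and decreasing on $[0,\infty)$. Therefore
$$2\ln\ell_m^*=g(m-1)-g(m)$$
defines moduli $\ell_1^*>\dots>\ell_N^*>1$ at which every $\rho_m$ equals one. Every channel thus has such a corner in every dimension. For the channel in the example of [1], with $P=\sigma_n^2=1$ and $\epsilon=0.7$, the first three values of $\ln\ell_m^*$ are approximately $0.0813$, $0.0107$ and $0.0039$.

Let $\ell_m=\sqrt{1-\eta}\,\ell_m^*$ with $\eta>0$ small. Then all margins equal $\eta$, $\kappa=(N-1)/2$ and $k=0$. Corollaries 1 and 2 and Theorem 3 give the following orders for fixed $N$.

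| Modes | Optimal cost | Equalizing rule | Best decay in Case I |
|---|---|---|---|
| $2$ | $\eta^{-3/2}$ | $\eta^{-2}$ | $t^{1/2}(1-\eta)^t$ |
| $3$ | $\eta^{-2}$ | $\eta^{-3}$ | $t\,(1-\eta)^t$ |
| $N$ | $\eta^{-(N+1)/2}$ | $\eta^{-N}$ | $t^{(N-1)/2}(1-\eta)^t$ |

For two modes with unequal margins, (18) reads $J^*\asymp\max\{\eta_1^{-1},\ \eta_1^{-1/2}\eta_2^{-1}\}$.

**Remark 3.** The design in [1, Sec. IV] is guided by the minimum of $\sum_j\ell_j^{2t}\delta^{n_j^t}$ at a single time $t$, with the total number $n$ of successes known in advance. Reverse water-filling lowers the $m$ fastest modes, for some $m$, to the common level $(\ell_1\cdots\ell_m)^{2t/m}\delta^{n/m}$, and the other modes lie below that level. Rounding costs a factor at most $1/\delta$. The expected minimum is therefore at most $N\delta^{-1}\sum_m\rho_m^t=O(\rho^t)$. In the example, every causal scheme exceeds this benchmark by a factor of order at least $t^{(N-1)/2}$ at infinitely many times. This already happens for $N=2$.

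## V. Conclusions

For i.i.d. packet drops and a power limit imposed on every drop history, we have characterized the achievable modal errors and the optimal quadratic cost up to constant factors. When several necessary conditions are nearly tight, their margins multiply with explicit fractional powers, and greedy equalization loses a polynomial factor. The constants are not computed, and they are not claimed to remain bounded when two moduli merge. It also remains open whether the logarithmic factor in Theorem 3 is needed when $k>0$.

## Appendix

*Proof of Lemma 2.* Let $n=|v|$, and let $g(x)=x\psi(1/x)$. By (5), $g''(x)=\psi''(1/x)/x^3\ge c$ on $[1,N]$. There are three possibilities.

If $n<N_1$, then $\bar a_v+\psi(1/n)\le a_1+\psi(1/N_1)-c\le-c$.

If $N_{m-1}<n<N_m$ with $m\ge2$, then $n(\bar a_v+\psi(1/n))\le f(n)$, where
$$f(x)=N_{m-1}\bar a_{m-1}+(x-N_{m-1})a_m+g(x).$$
At the endpoints, $f(N_{m-1})=N_{m-1}\ln\rho_{m-1}\le0$ and $f(N_m)=N_m\ln\rho_m\le0$. Since $f''\ge c$, we have $f(n)\le-c$.

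If $n=N_m$ and $v\ne v^m$, then $m<d$ and $n\bar a_v\le N_m\bar a_m-(a_m-a_{m+1})$. The claim follows from $\rho_m\le1$ and $a_m-a_{m+1}\ge c$. ∎

*Proof of Lemma 6.* Put $\Delta=1-\epsilon-\bar\pi=\bar\pi-\pi_d$. Then $\Delta\ge c$.

(a) Hoeffding's lemma gives $\mathbb Ee^{4\Delta(\bar\pi-\gamma_t)}\le e^{-2\Delta^2}$. Hence $\mathbb Ee^{4\Delta\tau_{t+1}}\le1+e^{-2\Delta^2}\mathbb Ee^{4\Delta\tau_t}$, and
$$\sup_t\mathbb Ee^{4\Delta\tau_t}\le C. \tag{19}$$

Let $\theta=1-1/(2N)$. By (5),
$$\ln\mathbb EG_v^\theta=\theta\ln\mathbb EG_v+\psi(\theta/|v|)-\theta\psi(1/|v|)\le-c$$
for every $v$, including the leading vectors. Divide (11) by $e^{\bar L_v(\tau_{t+1})}$ and raise it to the power $\theta$. Subadditivity and $\Theta_t\ge1$ give
$$\mathbb EY_v(t+1)^\theta\le e^{C_0\xi-c}\,\mathbb EY_v(t)^\theta+C\sum_{v'\succ v}\mathbb EY_{v'}(t)^\theta+C\,\mathbb E\Theta_t .$$
For small $\xi$, the first coefficient is bounded away from one. Downward induction on $|v|$ gives
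$$\Phi_T:=\max_{t\le T}\mathbb E\Big\{1+\sum_vY_v(t)^\theta\Big\}\le C\max_{t\le T}\mathbb E\Theta_t .$$

On the other hand, $\|\Sigma_j(t)\|\le e^{C_0\xi\tau_t}Y_{\mathbf 1_j}(t)$, so
$$\Theta_t\le e^{2C_0\xi\tau_t}\Big(1+\sum_vY_v(t)^\theta\Big)^{\beta},\qquad \beta=\frac{2N-2}{2N-1}<1.$$
If $2C_0\xi(2N-1)\le4\Delta$, then Hölder's inequality and (19) give $\mathbb E\Theta_t\le C\Phi_T^\beta$ for $t\le T$. The number $\Phi_T$ is finite, because there are finitely many drop histories of length $T$. Thus $\Phi_T\le C\Phi_T^\beta$ implies $\Phi_T\le C$ for all $T$, and (a) follows.

(b) Let $n=t-s$ and $X=\sum_{k=s}^{t-1}(\bar\pi-\gamma_k)$. Then $\tau_t\ge\tau_s+X\ge X$. By (10), $\nu_{v^m}$ is nondecreasing and $\xi$-Lipschitz. Together with (16), this gives
$$\omega_{v^m}(\tau_t)\,e^{\nu_{v^m}(\tau_s)-\nu_{v^m}(\tau_t)}\le\big(\eta_m+e^{-\xi X/(dN)}\big)\big(1+e^{-\xi X}\big). \tag{20}$$
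The product $\prod_{k=s}^{t-1}G_{v^m}(k)$ equals $\rho_m^n$ times the likelihood ratio of the law under which $\gamma_s,\dots,\gamma_{t-1}$ are i.i.d. with mean $\pi_m$. Since $\pi_m\le\pi_d$, Hoeffding's lemma under that law gives
$$\tilde{\mathbb E}e^{-xX}\le e^{n(-x\Delta+x^2/8)}\le e^{-x\Delta n/2},\qquad 0\le x\le4\Delta .$$
Take $\xi\le2\Delta$ and expand the product in (20). This yields
$$\Gamma_{v^m}(s,t)\le\rho_m^n\big(2\eta_m+2e^{-\xi\Delta n/(2dN)}\big),$$
which implies (17). ∎

## References

[1] L. Xu, Y. Mo and L. Xie, "Mean square stabilization of vector LTI systems over power constrained lossy channels," arXiv:1510.08999, 2015.

[2] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, pp. 413–436, 2004.

[3] J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, no. 8, pp. 1391–1403, 2007.

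[4] J. S. Freudenberg, R. H. Middleton and V. Solo, "Stabilization and disturbance attenuation over a Gaussian communication channel," *IEEE Trans. Autom. Control*, vol. 55, no. 3, pp. 795–799, 2010.

[5] P. Minero, M. Franceschetti, S. Dey and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, vol. 54, no. 2, pp. 243–255, 2009.

[6] L. Xu, L. Xie and N. Xiao, "Mean square capacity of power constrained fading channels with causal encoders and decoders," arXiv:1509.04784, 2015.

[7] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part II: vector systems," arXiv:cs/0610146, 2006.

[8] L. Xu, Y. Mo, L. Xie and N. Xiao, "Mean square stabilization of linear discrete-time systems over power-constrained fading channels," *IEEE Trans. Autom. Control*, vol. 62, no. 12, pp. 6505–6512, 2017.

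[9] L. Su, V. Gupta and G. Chesi, "Stabilization of linear systems across a time-varying AWGN fading channel," arXiv:1907.13024, 2019.

[10] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126, 2016.

[11] A. Khina, V. Kostina, A. Khisti and B. Hassibi, "Tracking and control of Gauss-Markov processes over packet-drop channels with acknowledgments," arXiv:1702.01779, 2017.

[12] J. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, pp. 172–182, 1966.

[13] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: large deviations and optimality," *Ann. Appl. Probab.*, vol. 11, no. 1, pp. 1–48, 2001.

[14] A. Sahai and Q. Xu, "The anytime reliability of the AWGN+erasure channel with feedback," in *Proc. Allerton Conf. Communication, Control, and Computing*, 2004.

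[15] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.
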